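# A Short Proof of the Sampling Theorem for k-median Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clustering a random sample is a standard way to cluster a dataset too large to read. Mishra, Oblinger and Pitt [MOP01] proved that an $\alpha$-approximate k-median clustering of a small sample has, with high probability, average cost at most $2\alpha\,\mathrm{Opt}+\epsilon$ on the whole dataset. This note does two things: (1) It proves their theorem from first principles with a single one-sided estimate and no uniform convergence. (2) It shows that the same proof lowers the factor $\alpha^2$ in their sample size to $\alpha$, and carries over to Euclidean space and to datasets of unknown size.

## 1 Introduction

Approximation algorithms for clustering usually examine every input point, often many times. When this is too expensive, one can run the algorithm on a random sample and use the resulting centers for all the data. This note gives a shorter explanation of why that works.

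**k-median clustering** Let $X$ be a metric space with $n$ points and diameter at most $M$. The task is to choose $k$ centers minimizing the average distance from a point to its nearest center. Call the minimum $\mathrm{Opt}$. The main theorem of [MOP01] (Theorem 3.1 there) considers an $\alpha$-approximation algorithm run on a sample of size

$$m\ \ge\ 8\Big(\frac{\alpha M}{\epsilon}\Big)^2\Big(k\ln n+\ln\frac4\delta\Big).\tag{1}$$

It states that, with probability at least $1-\delta$, the output has cost at most $2\alpha\,\mathrm{Opt}+\epsilon$ on $X$.

The original proof, which is the simplest earlier one we know, imports a uniform convergence lemma. That lemma makes the sample estimate the cost of every clustering to within $\epsilon/4\alpha$. Five comparisons among four clusterings then lead from the output to the optimum.

The proof given here estimates no costs. To each clustering $C$ it attaches the function

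$$g_C(x)=\operatorname{dist}(x,C)-2\alpha\operatorname{dist}(x,C^*),$$

where $C^*$ is optimal. The theorem says exactly that the output's function has mean at most $\epsilon$ on $X$. By the triangle inequality, that function has mean at most $0$ on the sample. So it is enough to rule out a wrong sign, and this takes a few lines.

| | [MOP01] | This note |
|---|---|---|
| Imported lemmas | two | none |
| Required of the sample | two-sided accuracy for every clustering | the right sign for each bad clustering |
| Transfers between $X$ and the sample | two, with errors propagated along a chain | one |
| Factor in the sample size | $8\alpha^2$ | $8\alpha$ |

Table 1: The two proofs.

**Related Work** Ben-David [BD07] and Czumaj and Sohler [CS07] removed the dependence on $n$. The former uses sample compression. The latter show separately that the sample has a cheap solution and that bad solutions are expensive on it. Purely multiplicative guarantees are known when the optimal clusters are large [MOP04, HJL23]. Our aim is simplicity, and we do not claim to improve on these bounds.

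The closest idea in clustering is to study the difference $\operatorname{dist}(x,C)-\operatorname{dist}(x,C^*)$. Indyk [Ind99] compares candidate 1-medians in this way. Huang, Jiang and Lou [HJL23] combine such differences with chaining for general $k$, and Carmel and Krauthgamer [CK26] use cost differences for k-means. Here the whole approximation factor is placed inside the difference, so no separate estimate for $C^*$ is needed.

The remaining ingredients are also known. Eliminating bad hypotheses by counting is the Occam argument [BEHW87]. Exponential moments go back to Bernstein and Chernoff [Che52], and are routinely applied to excess losses in learning theory (see [MW14], and [LM12] for guarantees with a leading factor above one). Our second moment bound uses the argument of Bhatia and Davis [BhD00]. The factor 2 for moving centers into the sample is folklore [GMMO00] and appears in [MOP01] as well. The contribution is the shorter route through these ideas, and every step of it is proved below.

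## 2 Preliminaries

For nonempty $U\subseteq X$, put $f_U(x)=\inf_{u\in U}\operatorname{dist}(x,u)$. A *clustering* is a nonempty set of at most $k$ points of $X$. If $|X|=n$, there are at most $n^k$ clusterings.

The sample $S=(x_1,\dots,x_m)$ consists of independent uniform draws from $X$. (Any other fixed distribution works equally well.) Write $E_X(f)$ for the expectation of $f$ at one draw, and $E_S(f)=\frac1m\sum_i f(x_i)$. The *true cost* of $C$ is $E_X(f_C)$ and its *sample cost* is $E_S(f_C)$. Let $C^*$ be a clustering of least true cost. The proofs use only that $C^*$ is fixed before $S$ is drawn.

An *$\alpha$-approximation algorithm*, with $\alpha\ge1$, returns in time $T(m)$ a clustering $\hat C$ satisfying

$$E_S(f_{\hat C})\le\alpha E_S(f_B)\quad\text{for every clustering }B\subseteq S.\tag{2}$$

Throughout, $\epsilon>0$ and $0<\delta<1$. Dividing both the metric and $\epsilon$ by $M$ changes none of the theorems, so **in all proofs $M=1$**. We also assume $\epsilon<M$, since no clustering costs more than $M$.

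## 3 Approximate k-median Clustering from a Sample

Section 3.1 contains the entire proof of the main theorem. Sections 3.2 and 3.3 reuse its calculation in two other settings.

### 3.1 Clustering in a Finite Metric Space

The first lemma says that a sample is unlikely to get the sign of a clearly positive mean wrong.

**Lemma 3.1.** *Let $\beta\ge1$ and $0<\epsilon<1$, and let $G$ be a finite family of functions $X\to[-\beta,1]$. Then*

$$\Pr\big[\exists g\in G:\ E_X(g)>\epsilon\ \text{ and }\ E_S(g)\le0\big]\ \le\ |G|\,e^{-m\epsilon^2/(4\beta)}.$$

*Proof.* Discard from $G$ every $g$ with $E_X(g)\le\epsilon$. For each remaining $g$, the inequality $(1-g)(\beta+g)\ge0$ reads $g^2\le\beta-(\beta-1)g$, so $E_X(g^2)\le\beta$. Put $\lambda=\epsilon/(2\beta)$. Since $|\lambda g|\le 1$, and $e^t\le1+t+t^2$ for $|t|\le1$,

$$E_X(e^{-\lambda g})\ \le\ 1-\lambda\epsilon+\lambda^2\beta\ =\ 1-\frac{\epsilon^2}{4\beta}\ \le\ e^{-\epsilon^2/(4\beta)}.\tag{3}$$

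If some $g$ has $E_S(g)\le0$, then $\sum_{g\in G}\prod_{i=1}^m e^{-\lambda g(x_i)}\ge1$. The probability of this is at most the expectation of the sum, which by independence and (3) is at most $|G|e^{-m\epsilon^2/(4\beta)}$. □

The second lemma is the only use of the triangle inequality.

**Lemma 3.2 (folklore).** *For every clustering $C$ there is a clustering $B\subseteq S$ with $E_S(f_B)\le2E_S(f_C)$.*

*Proof.* Replace each $c\in C$ by a sample point $c'$ nearest to it. Every $x\in S$ satisfies $\operatorname{dist}(x,c')\le\operatorname{dist}(x,c)+\operatorname{dist}(c,c')\le2\operatorname{dist}(x,c)$. □

**Theorem 3.1.** *Let $X$ be an $n$-point metric space of diameter at most $M$, and let*

$$m\ \ge\ 8\alpha\Big(\frac M\epsilon\Big)^2\Big(k\ln n+\ln\frac1\delta\Big).$$

*An $\alpha$-approximation algorithm run on $S$ returns, in time $T(m)$, a clustering $\hat C$ which with probability at least $1-\delta$ satisfies*

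$$E_X(f_{\hat C})-2\alpha E_X(f_{C^*})\le\epsilon.$$

*Proof.* There are at most $n^k$ functions $g_C=f_C-2\alpha f_{C^*}$, and they take values in $[-2\alpha,1]$. By (2) and Lemma 3.2 applied to $C^*$, we always have $E_S(g_{\hat C})\le0$. Lemma 3.1 with $\beta=2\alpha$ therefore gives

$$\Pr[E_X(g_{\hat C})>\epsilon]\le n^ke^{-m\epsilon^2/(8\alpha)}\le\delta.\qquad\square$$

Every $m$ satisfying (1) satisfies this hypothesis, so the theorem of [MOP01] follows at full strength. The three remarks below are not needed for the proof.

*If standard tail bounds are taken for granted.* By Hoeffding's inequality [Hoe63], an average of $m$ independent variables, each confined to an interval of length $L$, falls $\epsilon$ below its mean with probability at most $e^{-2m\epsilon^2/L^2}$. A reader who accepts this can skip Lemma 3.1. Applying the inequality to each $g_C$, with $L=2\alpha+1\le3\alpha$, already gives the theorem under (1). The chain of comparisons disappears in either case.

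*Uniform convergence is really avoided.* Take two points at distance 1 and $k=1$. Fix $\epsilon$ and $\delta$, let $\alpha$ grow, and use the least $m$ allowed by Theorem 3.1, so that $m=\Theta(\alpha)$. A sample cost is within $\epsilon/4\alpha$ of the true cost only if a $\mathrm{Binomial}(m,\frac12)$ variable takes one of $O(1)$ values. This has probability $O(\alpha^{-1/2})$. So at our sample size, the event on which the original proof relies can fail with probability tending to 1.

*Centers outside the dataset.* Suppose $X$ lies in a larger space $Y$ of diameter at most $M$. The proof is unchanged if $C^*\subseteq Y$. Suppose the algorithm also chooses its centers in $Y$, and is $\alpha$-approximate among all such choices. Then move its output into $S$ as in Lemma 3.2, using $km$ distance evaluations. The resulting $\hat C$ again has $E_S(g_{\hat C})\le0$, so the same guarantee holds.

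### 3.2 Clustering in $\mathbb R^d$

Now let $X\subseteq\mathbb R^d$ be a possibly infinite set carrying a probability distribution. Assume it has diameter at most $M$ in the Euclidean norm, or in any other $\ell_p$ norm. As in Theorem 3.2 of [MOP01], the algorithm here competes with all centers in $X$, so (2) holds for every clustering $B\subseteq X$. To obtain a finite family, we enlarge each center to the grid cell containing it.

**Theorem 3.2.** *In this setting, if*

$$m\ \ge\ 5\alpha\Big(\frac M\epsilon\Big)^2\Big(dk\ln\frac{12dM}\epsilon+\ln\frac1\delta\Big),$$

*then $E_X(f_{\hat C})-\alpha E_X(f_{C^*})\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Enclose $X$ in an axis-parallel unit cube. Cut the cube into $q^d$ equal subcubes, where $q=\lceil11d/\epsilon\rceil\le12d/\epsilon$. Call their nonempty intersections with $X$ *cells*. Each cell has diameter at most $d/q\le\epsilon/11$.

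Let $G$ consist of the functions $g_U=f_U-\alpha f_{C^*}$, where $U$ is a nonempty union of at most $k$ cells. These take values in $[-\alpha,1]$, and $|G|\le q^{dk}$.

Choose a cell containing each center of $\hat C$, and let $\hat U$ be their union. Then

$$f_{\hat U}\le f_{\hat C}\le f_{\hat U}+\epsilon/11.$$

The left inequality and (2) give $E_S(g_{\hat U})\le0$. By Lemma 3.1 with $\beta=\alpha$, we have $E_X(g_{\hat U})\le10\epsilon/11$ except with probability at most $q^{dk}e^{-m\epsilon^2/(4.84\alpha)}\le\delta$. The right inequality completes the proof. □

For every $\alpha$, this implies the bound $\tilde O((M\alpha d/\epsilon)^2k)$ announced in the introduction of [MOP01]. Their Theorem 3.2, whose proof is written out for $\alpha=1$, displays $18$ in place of our $5\alpha$, and $4/\delta$ in place of $1/\delta$. Our theorem implies that version whenever $\alpha\le3.6$. The version cannot hold for all $\alpha$, as the following example shows.

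**Example:** Let $d=k=M=1$, $\alpha=m\ge2$ and $n=4m$. Let $X$ consist of the point $1$ and $n-1$ points of $[0,1/n]$, one of which is $0$. The center $0$ has true cost below $2/n$, so $\alpha\,\mathrm{Opt}<1/2$. The center $1$ has true cost at least $(1-1/n)^2>3/4$.

Yet the center $1$ is a legal output whenever $1\in S$. This is clear if $S$ contains no other point. Otherwise every center has total distance at least $1-1/n$ to the sample, while the center $1$ has total distance at most $m-1\le\alpha(1-1/n)$. Finally, $\Pr[1\in S]\ge1-e^{-1/4}>1/5$. Thus for $\epsilon=1/4$ and $\delta=1/5$, no sample size bound independent of $\alpha$ suffices.

### 3.3 Clustering Datasets of Unknown Size

We return to the setting of Section 3.1. When the centers are sample points, they can be named by their positions in the sample. This idea, taken from [BD07, CS07], removes $n$ from the bound, and it combines directly with (3).

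**Theorem 3.3.** *If the algorithm always returns $\hat C\subseteq S$, then the conclusion of Theorem 3.1 holds whenever*

$$m\ \ge\ 8\alpha\Big(\frac M\epsilon\Big)^2\Big(k\ln(2m)+\ln\frac1\delta\Big).$$

*Proof.* Let $\beta=2\alpha$, $\lambda=\epsilon/(2\beta)$ and $r=e^{-\epsilon^2/(8\alpha)}$. Fix a nonempty set $I$ of at most $k$ positions, and condition on the points $x_i$ with $i\in I$. This determines $C=\{x_i:i\in I\}$.

Suppose that $E_X(g_C)>\epsilon$, and consider the product $\prod_i e^{-\lambda g_C(x_i)}$. The factors with $i\notin I$ are independent, and each has mean at most $r$ by (3). Each factor with $i\in I$ is at most $e^{\lambda\beta}\le e^{1/2}<2e^{-1/8}\le2r$. Hence the conditional probability that $E_S(g_C)\le0$ is at most $2^kr^m$.

There are at most $m^k$ sets $I$. One of them yields $\hat C$, and $E_S(g_{\hat C})\le0$ as before. Therefore $\Pr[E_X(g_{\hat C})>\epsilon]\le(2m)^kr^m\le\delta$. □
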